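\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\sgn}{\operatorname{sgn}}

\title{Minimum information copula under fixed Kendall's $\tau$ is unique and stable for arbitrary margins}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Frank copula is known to be the minimum information copula under fixed Kendall's $\tau$ (MICK). We strengthen this characterization in two ways. First, the information of any copula exceeds that of the Frank copula with the same $\tau$ by at least half of its Kullback--Leibler divergence from that Frank copula. The factor $1/2$ is the best one valid for all $\tau$. Second, MICK exists, is unique and is stable for arbitrary margins, ties allowed, at every $\tau$ in the interior of the attainable range. This proves the uniqueness conjecture of Sukeda and Sei for checkerboard copulas. We also find the exact order at which the checkerboard MICK approaches the checkerboard Frank copula.
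\end{abstract}

\section{Introduction}

A dependence model must often be chosen when only the margins and a rank correlation are known. The maximum entropy principle~\cite{jaynes} then selects the copula of least information compatible with these data. When the rank correlation is Kendall's $\tau$, this leads to the family introduced by Frank~\cite{frank}.

\begin{definition}[Frank copula]
For $\theta\ne0$ let
$$C_\theta(u,v)=-\frac1\theta\log\Big(1-\frac{(1-e^{-\theta u})(1-e^{-\theta v})}{1-e^{-\theta}}\Big),$$
and let $C_0(u,v)=uv$. We write $c_\theta$ for its density and $\tau_\theta$ for its Kendall's $\tau$.
\end{definition}

\noindent The classical formula for $\tau_\theta$~\cite{genest} reads
$$\tau_\theta=1-\frac4\theta+\frac4{\theta^2}\int_0^\theta\frac{t\,dt}{e^t-1}=4\int_0^1u\,\psi(\theta u)\,du,\qquad \psi(t)=\frac12\coth\frac t2-\frac1t .$$
Since $\psi'>0$, the map $\theta\mapsto\tau_\theta$ has positive derivative. Its range is $(-1,1)$, and $1-\tau_\theta\sim4/\theta$ as $\theta\to\infty$.

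Minimum information copulas were first studied under linear constraints, such as a fixed Spearman's $\rho$~\cite{mb,bw}. Write $I(c)=\int c\log c$ and $D(c\|p)=\int c\log(c/p)$. Under linear constraints the minimizer $p$ satisfies $I(c)-I(p)\ge D(c\|p)$ for every feasible $c$~\cite{csiszar}, which gives both uniqueness and stability. Kendall's $\tau$ is an indefinite quadratic form, so this theory does not apply to it.

Sukeda and Sei~\cite{ss24} showed through the Liouville equation that a positive $C^2$ MICK, if it exists, is a Frank copula. The same variational problem arises for Mallows permutations, where Starr~\cite{starr} found the optimal density. Kenyon, Kr\'al', Radin and Winkler~\cite{kkrw} and Starr and Walters~\cite{sw} proved that it is the unique optimizer without regularity assumptions. The latter authors also computed the cost of prescribing the distribution function at one point. These results concern continuous margins. For $n\times n$ checkerboard copulas, Sukeda and Sei~\cite{ss23} proved uniqueness when the Lagrange multiplier is small, verified this condition for $0\le\tau<n^{-6}$, and conjectured uniqueness for all $\tau$. To our knowledge the conjecture has remained open.

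In Section 2 we prove that
$$\tau(c)=\tau_\theta\quad\Longrightarrow\quad I(c)-I(c_\theta)\ \ge\ \tfrac12D(c\|c_\theta),$$
and that $1/2$ is the optimal constant independent of $\theta$. In Section 3 we prove existence, uniqueness and stability for arbitrary margins, which settles the conjecture. We also show that the Frank copula remains the exact solution when just one margin is continuous. In Section 4 we prove the convergence observed numerically in~\cite{ss24}, with its exact order. Section 5 discusses what remains open.

\section{Frank copula is a stable MICK}

In this section we compare an arbitrary copula directly with the Frank copula. From the competitor we build a function of total mass at most one, and we apply Gibbs' inequality to it.

Densities are denoted by small letters and their distribution functions by the corresponding capitals. Integrals without limits are over $[0,1]^2$. Put
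$$Kf(u,v)=\int\sgn(u-u')\sgn(v-v')f(u',v')\,du'dv',\qquad \tau(f)=\int f\,Kf .$$
MICK is the solution of
\begin{equation}\label{prob}
\text{minimize } I(c)\quad\text{over copula densities $c$ with }\tau(c)=t .
\end{equation}
No smoothness or positivity is assumed. Copulas without a density have infinite information and can be ignored. The Lagrangian is
$$G_\theta(c)=I(c)-\frac\theta4\tau(c).$$

The operator $K$ is symmetric, and $Kc=4C-2u-2v+1$ for a copula density $c$. Hence, for two copula densities $c,p$, with $h=c-p$ and $H=C-P$,
\begin{equation}\label{basic}
Kh=4H,\qquad \tau(c)-\tau(p)=4\int H(c+p),\qquad \int Ph=\int Hp .
\end{equation}
If $\log p$ is bounded and $\int h\log p=2\theta\int Hp$, it follows that
\begin{equation}\label{expand}
I(c)-I(p)=D(c\|p)+2\theta\int Hp,\qquad G_\theta(c)-G_\theta(p)=D(c\|p)-\theta\int Hh .
\end{equation}
This applies to $p=c_\theta$ and every $c$, because
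\begin{equation}\label{logfrank}
\log c_\theta=2\theta C_\theta-\theta(u+v)+\log\frac{\theta}{1-e^{-\theta}} .
\end{equation}

We shall use the following standard properties of $D$. It satisfies $\|c-p\|_1^2\le2D(c\|p)$ and $\int(\sqrt c-\sqrt p)^2\le D(c\|p)$, it does not increase under averaging, and it is jointly lower semicontinuous under weak convergence.

The next lemma bounds the non-convex term in \eqref{expand}. Its last step is a two-sided form of the cancellation $\int c\log\partial_vC=-1$ used in~\cite[Lemma 12]{kkrw}.

\begin{lemma}\label{lem:key}
For every $\theta$ and every copula density $c$,
$$2\theta\int(C-C_\theta)(c-c_\theta)\le D(c\|c_\theta).$$
\end{lemma}

\begin{proof}
We may assume $\theta\neq0$ and $I(c)<\infty$. Put $H=C-C_\theta$, $M(u,v)=\int_0^uc(s,v)\,ds$ and $L=\partial_vC_\theta$. With $Z=1-e^{-\theta}-(1-e^{-\theta u})(1-e^{-\theta v})$ we have
$$L=\frac{(1-e^{-\theta u})e^{-\theta v}}{Z},\qquad 1-L=\frac{e^{-\theta u}-e^{-\theta}}{Z}.$$
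Therefore
\begin{equation}\label{logistic}
\partial_vL=-\theta L(1-L),\qquad c_\theta=w(u)L(1-L),\qquad w(u)=\frac{\theta(1-e^{-\theta})e^{-\theta u}}{(1-e^{-\theta u})(e^{-\theta u}-e^{-\theta})}.
\end{equation}
Here $w>0$ and $\log w$ is integrable. Define
$$g=w(u)\,M(1-M)\,e^{2\theta H}.$$

Fix $u\in(0,1)$. The function $H(u,\cdot)$ is Lipschitz, vanishes at $0$ and $1$, and has derivative $M-L$ almost everywhere. By \eqref{logistic},
$$\partial_v\Big[(1-2L)\frac{e^{2\theta H}-1}{2\theta}\Big]=\big[M(1-M)+(M-L)^2\big]e^{2\theta H}-L(1-L).$$
The left side integrates to zero in $v$. So $\int_0^1g\,dv\le\int_0^1c_\theta\,dv=1$, and Gibbs' inequality gives $I(c)\ge\int c\log g$.

For almost every $v$, the function $M(\cdot,v)$ is the distribution function of $c(\cdot,v)$. Hence $\int_0^1c\log(M(1-M))\,du=\int_0^1\log(t(1-t))\,dt=-2$, and
$$I(c)\ge\int_0^1\log w\,du-2+2\theta\int Hc .$$
For $c=c_\theta$ we have $g=c_\theta$, so $I(c_\theta)=\int_0^1\log w\,du-2$. Thus $I(c)-I(c_\theta)\ge2\theta\int Hc$. The first identity in \eqref{expand} completes the proof.
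\end{proof}

\begin{theorem}\label{thm:frank}
For every $\theta\in\mathbb R$ and every copula density $c$,
$$G_\theta(c)-G_\theta(c_\theta)\ge\tfrac12D(c\|c_\theta).$$
In particular, if $\tau(c)=\tau_\theta$, then
\begin{equation}\label{half}
I(c)-I(c_\theta)\ge\tfrac12D(c\|c_\theta).
\end{equation}
In \eqref{half}, the factor $1/2$ cannot be replaced by a larger constant independent of $\theta$.
\end{theorem}

\begin{proof}
The inequalities follow from Lemma~\ref{lem:key} and \eqref{expand}. For sharpness we exchange two adjacent blocks. This is suggested by the Diaconis--Graham inequality~\cite{dg}, in which such an exchange has total displacement exactly twice its number of inversions.

Let $\beta\to\infty$ and $a=\beta^{-3/4}$. Let $T$ exchange $[0,a)$ and $[a,2a)$ by translation and fix the other points. Put $c(u,v)=c_\beta(u,Tv)$. Then $I(c)=I(c_\beta)$. Concordance changes only for pairs with one $v$-coordinate in each of the two intervals, so $|\tau(c)-\tau_\beta|\le4a^2$.

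Define $\theta$ by $\tau_\theta=\tau(c)$. Since $a^2=o(1/\beta)$, we have $\theta/\beta\to1$. From $G_\beta(c_\beta)\le G_\beta(c_\theta)$,
$$I(c)-I(c_\theta)\le\tfrac\beta4(\tau_\beta-\tau_\theta)\le\beta a^2 .$$

By \eqref{logfrank} and $C_s\le\min(u,v)$, we have $c_s\le2se^{-s|u-v|}$ for $s\ge1$. For $v<2a$ we also have $|u-v|\ge a-|u-Tv|$ and $\int_0^1c\log c\,du\ge0$. Hence, for these $v$,
$$\int_0^1c\log\frac c{c_\theta}\,du\ge\theta\int_0^1|u-v|\,c\,du-\log2\theta\ge\theta\Big(a-\frac4\beta\Big)-\log2\theta .$$
For the other $v$ the left side is nonnegative. As $\beta a=\beta^{1/4}$, we obtain $D(c\|c_\theta)\ge(2-o(1))\beta a^2$.
\end{proof}

\section{MICK is unique for arbitrary margins}

Let $F_1,F_2$ be non-degenerate distribution functions on $\mathbb R$. Let $U$ be the union of the intervals $(F_1(x-),F_1(x))$, and define $V$ likewise from $F_2$. Let $\mathcal C$ be the class of copula densities that are constant in $u$ on each component of $U$ and constant in $v$ on each component of $V$.

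A joint law with margins $F_1,F_2$ and density $f$ with respect to their product corresponds to
$$c(u,v)=f(F_1^{-1}(u),F_2^{-1}(v))\in\mathcal C.$$
This is its standard extension, or checkerboard, copula~\cite{neslehova}. The correspondence is bijective, $I(c)$ is the mutual information, and $\tau(c)=\mathrm E[\sgn(X-X')\sgn(Y-Y')]$ for two independent draws. By MICK for these margins we mean the solution of \eqref{prob} within $\mathcal C$. Continuous margins give the problem of~\cite{ss24}, and uniform margins on $n$ points give that of~\cite{ss23}.

We first treat finite tables. As in~\cite{ss23}, the plan is to show that the Hessian is positive at every stationary point. The new ingredient is a bound that depends neither on the multiplier nor on the table. We then turn it into a global inequality and pass to general margins.

For an $m\times n$ matrix $h$, where $m,n\ge2$, put
$$(Kh)_{ij}=\sum_{k,l}\sgn(i-k)\sgn(j-l)h_{kl},\qquad \tau(h)=\langle h,Kh\rangle,$$
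and $(\nabla h)_{ij}=h_{ij}+h_{i+1,j+1}-h_{i+1,j}-h_{i,j+1}$. In the next two lemmas, $x$ is a positive matrix satisfying the discrete Liouville inequality
\begin{equation}\label{super}
(\nabla\log x)_{ij}\ge x_{ij}+x_{i+1,j}+x_{i,j+1}+x_{i+1,j+1}\qquad(i<m,\ j<n),
\end{equation}
and $h$ is a real matrix with zero row and column sums. We put
$$H_{ij}=\sum_{k\le i,\,l\le j}h_{kl},\qquad z_{ij}=H_{i-1,j}-H_{i,j-1}.$$
Thus $H_{ij}=0$ if $i\in\{0,m\}$ or $j\in\{0,n\}$. Sums without indices run over all cells, and we omit the index of the current cell.

\begin{lemma}\label{lem:hardy}
We have
\begin{equation}\label{hardy}
\tau(h)+2\sum x^2z^2\le\sum\frac{\sqrt{1+x^2}}{2x}\,h^2 .
\end{equation}
Moreover, for every cell,
\begin{equation}\label{arms}
\Big(\sum_{k<i}x_{kj}\Big)\Big(\sum_{l<j}x_{il}\Big)\le\frac{x_{ij}e^{-x_{ij}}}2,\qquad
\Big(\sum_{k>i}x_{kj}\Big)\Big(\sum_{l>j}x_{il}\Big)\le\frac{x_{ij}e^{-x_{ij}}}2 .
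\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: monotone ratios.} Write $x=\sinh y$ and $\gamma=\cosh y=\sqrt{1+x^2}$, so that $y\le x$. Put $Y_{ij}=\sum_{k\le i}y_{kj}$ and
$$\pi^\pm_{ij}=2x_{ij}e^{\pm(Y_{i-1,j}+Y_{ij})}=\pm\big(e^{\pm2Y_{ij}}-e^{\pm2Y_{i-1,j}}\big).$$
By \eqref{super},
\begin{equation}\label{lr}
\frac{\pi^-_{i+1,j+1}}{\pi^+_{i+1,j}}\ge\frac{\pi^-_{i,j+1}}{\pi^+_{ij}}\,\exp(x_{i+1,j+1}-y_{i+1,j+1}).
\end{equation}
In particular $\pi^-_{i,j+1}/\pi^+_{ij}$ is nondecreasing in $i$. Hence the ratios
$$\alpha^\pm_{ij}=\frac{\sum_{k<i}\pi^\pm_{kj}}{\sum_{k\le i}\pi^\pm_{kj}},\qquad \beta^\pm_{ij}=\frac{\sum_{k>i}\pi^\pm_{kj}}{\sum_{k\ge i}\pi^\pm_{kj}}$$
satisfy
\begin{equation}\label{mono}
\alpha^-_{i,j+1}\le\alpha^+_{ij},\qquad \beta^-_{i,j+1}\ge\beta^+_{ij}.
\end{equation}
The sums defining them telescope. With $L=Y_{i-1,j}$ and $R=Y_{mj}-Y_{ij}$ we get
$$\alpha^\pm=e^{\mp y}A,\quad \beta^\pm=e^{\pm y}B,\qquad A=\frac{\sinh L}{\sinh(L+y)},\quad B=\frac{\sinh R}{\sinh(R+y)},$$
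and $0\le A,B\le e^{-y}$.

\emph{Step 2: proof of \eqref{arms}.} Let $i,j\ge2$ and $L'=\sum_{l<j}y_{il}$. From $\alpha^+=e^{-2y}\alpha^-$, $\alpha^-_{i1}\le1$ and \eqref{mono}, we get $1/\alpha^+_{i,j-1}\ge e^{2L'}$. Keeping the last factor in \eqref{lr} for the step into the cell $(i,j)$ gives
$$\frac{2xe^{-y}}{e^{2L}-1}=\frac1{\alpha^-_{ij}}-1\ge e^{x-y}\Big(\frac1{\alpha^+_{i,j-1}}-1\Big)\ge e^{x-y}(e^{2L'}-1).$$
Since $e^{2y}\ge1+2x$ in every cell, we have $e^{2L}-1\ge2\sum_{k<i}x_{kj}$ and $e^{2L'}-1\ge2\sum_{l<j}x_{il}$. This proves the first bound. The second follows by reversing both indices, which preserves \eqref{super}.

\emph{Step 3: two summations by parts.} In the cell $(i,j)$ write
$$a=H_{i-1,j-1},\quad a'=H_{i-1,j},\quad b=H_{i,j-1},\quad b'=H_{ij},$$
$$\ell_0=a'-a,\quad \ell_1=b'-b,\quad \sigma_0=A^{-1}+B,\quad \sigma_1=A+B^{-1}.$$
Then $h=\ell_1-\ell_0$ and $z=a'-b$. For $i=1$ we have $a=a'=0$; we omit the terms containing $\sigma_0$ and read $1/\sigma_0=0$. We treat $\sigma_1$ in the same way for $i=m$.

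We have $e^{\pm y}\sigma_0=1/\alpha^\pm+\beta^\pm$ and $e^{\mp y}\sigma_1=\alpha^\pm+1/\beta^\pm$. So \eqref{mono} gives
$$(e^{y}\sigma_0)_{ij}\le(e^{-y}\sigma_0)_{i,j+1},\qquad (e^{y}\sigma_1)_{i,j+1}\le(e^{-y}\sigma_1)_{ij}.$$
Summation by parts in $j$ yields
\begin{equation}\label{sumj}
\sum\big[\sigma_0(e^ya'^2-e^{-y}a^2)+\sigma_1(e^yb^2-e^{-y}b'^2)\big]\le0 .
\end{equation}
Next put $\omega_{ij}=\coth Y_{ij}-\coth(Y_{mj}-Y_{ij})$ for $0<i<m$. The addition formula for $\sinh$ gives $\sigma_0-2\gamma=x\,\omega_{i-1,j}$ and $\sigma_1-2\gamma=-x\,\omega_{ij}$. Telescoping in $i$ yields
\begin{equation}\label{sumi}
\sum\frac{(\sigma_0-2\gamma)\ell_0^2+(\sigma_1-2\gamma)\ell_1^2}{x}=0 .
\end{equation}

\emph{Step 4: proof of \eqref{hardy}.} Put $\xi=e^ya'-e^{-y}a$ and $\eta=e^yb-e^{-y}b'$. Then
$$\xi^2=\ell_0^2+2x(e^ya'^2-e^{-y}a^2),\qquad \eta^2=\ell_1^2+2x(e^yb^2-e^{-y}b'^2).$$
Also
$$\frac1{\sigma_0}+\frac1{\sigma_1}=\frac{A+B}{1+AB}\le\frac{2e^{-y}}{1+e^{-2y}}=\frac1\gamma .$$
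The Cauchy--Schwarz inequality, followed by \eqref{sumj} and \eqref{sumi}, gives
\begin{equation}\label{cs}
\sum\frac\gamma x(\eta-\xi)^2\le\sum\frac{\sigma_0\xi^2+\sigma_1\eta^2}{x}\le\sum\frac{2\gamma}x(\ell_0^2+\ell_1^2).
\end{equation}
Let
$$s=\sum_k\sgn(i-k)h_{kj}=\ell_0+\ell_1,\qquad t=\sum_l\sgn(j-l)h_{il}=b+b'-a-a'.$$
Then
$$\sum st=-\tau(h),\qquad s-t=2z,\qquad \eta-\xi=xt-\gamma s,\qquad 2(\ell_0^2+\ell_1^2)=s^2+h^2.$$
Using $\gamma^2=1+x^2$, we can rewrite \eqref{cs} as
\begin{align*}
\sum\frac\gamma xh^2&\ge\sum\big[\gamma x(s^2+t^2)-2\gamma^2st\big]\\
&=2\tau(h)+\sum\frac x2\big[e^y(s-t)^2+e^{-y}(s+t)^2\big].
\end{align*}
Since $e^y\ge2x$, this implies \eqref{hardy}.
\end{proof}

The coefficient of $h^2$ in \eqref{hardy} is too large at cells where $x$ is large. We use \eqref{arms} to move the excess to cells where $x$ is small.

\begin{lemma}\label{lem:gap}
$\displaystyle\tau(h)\le\frac{11}{12}\sum\frac{h^2}{x}$.
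\end{lemma}

\begin{proof}
Call a cell \emph{large} if $x>3/2$. Call the four sets of cells summed over in \eqref{arms} the \emph{arms} of $(i,j)$. For each large cell choose one arm from each of the two products in \eqref{arms}, with $x$-mass at most $\rho=\sqrt{xe^{-x}/2}<1/2$. An arm may be empty. Let $\mathcal A$ be the union of the two chosen arms.

The sum of $h$ over $\mathcal A$ is $-h_{ij}$ if the two arms are collinear, and $-h_{ij}\pm z_{ij}$ otherwise. By Cauchy--Schwarz,
$$h^2\le\Big(12\rho+\frac1{2x^2}\Big)\Big(\frac16\sum_{(k,l)\in\mathcal A}\frac{h_{kl}^2}{x_{kl}}+2x^2z^2\Big).$$
At a large cell $\gamma\le x+1/3$, so $\gamma/2-11/12\le(x-3/2)/2$. On $x>3/2$ the function $(x-3/2)^2e^{-x}/x$ is maximal at $x=3$. Hence
\begin{align*}
\frac{x-3/2}{2x}\Big(12\rho+\frac1{2x^2}\Big)&\le\sqrt{\frac{18(x-3/2)^2e^{-x}}x}+\frac1{4x^2}\\
&\le\sqrt{13.5\,e^{-3}}+\frac19<1 .
\end{align*}
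So every large cell satisfies
$$\frac{\gamma}{2x}h^2-2x^2z^2\le\frac{11}{12}\frac{h^2}x+\frac16\sum_{(k,l)\in\mathcal A}\frac{h_{kl}^2}{x_{kl}} .$$

Insert these bounds in \eqref{hardy}. A chosen arm contains no large cell. Within one row, the only arms that can be chosen are therefore the one before the first large cell and the one after the last large cell. These are disjoint, and the same holds within one column. Thus each cell lies in at most two chosen arms.

A cell in a chosen arm has $x<1/2$, so its total coefficient of $h^2/x$ is at most $\sqrt5/4+1/3<11/12$. Any other cell that is not large has coefficient at most $\sqrt{13}/4<11/12$.
\end{proof}

Now fix positive probability vectors $(\mu_i)$ and $(\nu_j)$. A \emph{table} is a nonnegative matrix $p$ with these margins. We identify it with the checkerboard density $p_{ij}/(\mu_i\nu_j)$ on the grid with side lengths $\mu_i,\nu_j$. The matrix $Kp$ is the cell average of the function $Kp$, so the two definitions of $\tau$ agree.

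\begin{lemma}\label{lem:table}
Suppose that $\theta\ge0$ and $\nabla\varphi\ge0$, or that $\theta\in\mathbb R$ and $\varphi=0$. Then $G_\theta-\langle\varphi,\cdot\rangle$ has exactly one stationary point $p$ among positive tables. It is the unique global minimizer, and the Hessian at $p$ is at least $\frac1{12}\sum h^2/p$ in every direction $h$ with zero margins. If $\varphi=0$, the density of $p$ lies between $e^{-2|\theta|}$ and $e^{2|\theta|}$.
\end{lemma}

\begin{proof}
Reversing the order of the columns changes the sign of $\tau$, so we may assume $\theta\ge0$. A positive table is stationary exactly when $\log p-\frac\theta2Kp-\varphi$ has the form $a_i+b_j$. This is equivalent to
\begin{equation}\label{stat}
(\nabla\log p)_{ij}=\frac\theta2(p_{ij}+p_{i+1,j}+p_{i,j+1}+p_{i+1,j+1})+(\nabla\varphi)_{ij}.
\end{equation}
For $\varphi=0$ this is the constant pseudo log odds ratio equation of~\cite{ss23}. If $\theta>0$, then $x=\theta p/2$ satisfies \eqref{super}. By Lemma~\ref{lem:gap} the Hessian satisfies
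$$\sum\frac{h^2}p-\frac\theta2\tau(h)\ge\frac1{12}\sum\frac{h^2}p .$$
For $\theta=0$ this bound is obvious.

Put $E=2\theta+4\max|\varphi|$. Since $|Kp|\le1$, a stationary table satisfies $e^{-E}p_{il}p_{kj}\le p_{ij}p_{kl}\le e^Ep_{il}p_{kj}$. Summing over $k,l$ gives $e^{-E}\le p_{ij}/(\mu_i\nu_j)\le e^E$.

Consider the parameters $(s\theta,s\varphi)$ for $0\le s\le1$. Their stationary points are nondegenerate and lie in a fixed compact set of positive tables. By the implicit function theorem their number is finite and locally constant in $s$. It equals one at $s=0$, hence also at $s=1$.

Finally, a global minimizer exists by compactness. It is positive because $t\log t$ has slope $-\infty$ at $0$, so it is the stationary point.
\end{proof}

\begin{lemma}\label{lem:stable}
Let $p$ minimize $G_\theta$ among tables. Then every table $c$ satisfies
$$G_\theta(c)-G_\theta(p)\ge(1+3|\theta|)^{-4}D(c\|p).$$
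\end{lemma}

\begin{proof}
Assume $\theta\ge0$, and put $\delta=G_\theta(c)-G_\theta(p)$, $D=D(c\|p)$ and $h=c-p$. We perturb $G_\theta$ to $G_\theta-s\Phi$ in two ways:
\begin{itemize}
\item[(a)] $\Phi=\langle\varphi,\cdot\rangle$ with $\varphi_{kl}=(\mathbf 1_{k\le i}-\frac12)(\mathbf 1_{l\le j}-\frac12)$ for fixed $i,j$, and $s\ge0$;
\item[(b)] $\Phi=\tau$, and $s\in\mathbb R$.
\end{itemize}
The entries of the gradient of $\Phi$ are bounded in absolute value by $\kappa=1/4$ in (a) and by $\kappa=2$ in (b).

Lemma~\ref{lem:table} applies in both cases, so the minimizer $p_s$ is smooth in $s$. The minimum value $W(s)$ satisfies $W'=-\Phi(p_s)$. Differentiating the stationarity condition shows that $-W''=\langle\operatorname{grad}\Phi,\dot p_s\rangle$ equals the Hessian of $G_\theta-s\Phi$ in the direction $\dot p_s$. Hence
$$\frac1{12}\Big(\sum|\dot p_s|\Big)^2\le\frac1{12}\sum\frac{\dot p_s^2}{p_s}\le-W''\le\kappa\sum|\dot p_s|,$$
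so $-W''\le12\kappa^2$. Since $G_\theta(c)-s\Phi(c)\ge W(s)$, Taylor's formula gives
$$\delta\ge s\big(\Phi(c)-\Phi(p)\big)-6\kappa^2s^2.$$
Optimizing in $s$ yields $H_{ij}\le\sqrt{3\delta/2}$ in (a), and $|\tau(c)-\tau(p)|\le\sqrt{96\delta}$ in (b).

Now view the tables as densities. The function $H$ is bilinear on each cell, so $H\le\sqrt{3\delta/2}$ everywhere. By \eqref{basic},
$$\int|H|(c+p)=2\int H_+(c+p)-\frac{\tau(c)-\tau(p)}4\le3\sqrt{6\delta},$$
and $\|H\|_\infty\le\|h\|_1/4\le\sqrt{2D}/4$. Therefore
$$\Big(\int Hh\Big)^2\le\int H^2(\sqrt c+\sqrt p)^2\int(\sqrt c-\sqrt p)^2\le3\sqrt3\,\delta^{1/2}D^{3/2}.$$
Since $p$ is stationary, \eqref{expand} applies and gives $D\le\delta+3\theta\delta^{1/4}D^{3/4}$. If $\delta\ge D$ there is nothing to prove. Otherwise $D\le(1+3\theta)\delta^{1/4}D^{3/4}$, which is the claim.
\end{proof}

None of these constants depends on the grid, so we can pass to arbitrary margins. Let $\tau_-$ and $\tau_+$ be the infimum and supremum of $\tau$ on $\mathcal C$.

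\begin{theorem}\label{thm:general}
Let the margins be arbitrary. For every $\theta\in\mathbb R$ there is $p_\theta\in\mathcal C$, with $e^{-2|\theta|}\le p_\theta\le e^{2|\theta|}$, such that
\begin{equation}\label{general}
G_\theta(c)-G_\theta(p_\theta)\ge(1+3|\theta|)^{-4}D(c\|p_\theta)\qquad\text{for all }c\in\mathcal C.
\end{equation}
The function $\theta\mapsto\tau(p_\theta)$ is continuous and takes every value $t\in(\tau_-,\tau_+)$. For each such $t$, MICK exists, is unique, and equals $p_\theta$ whenever $\tau(p_\theta)=t$.
\end{theorem}

\begin{proof}
Take the points $k/N$, $0\le k\le N$, and replace each one lying in $U$ by the endpoints of its component. The resulting partition splits no component of $U$. Each of its intervals is such a component or has length at most $1/N$. Do the same for $V$. All tables on this grid belong to $\mathcal C$. Let $p^N$ minimize $G_\theta$ among them.

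By the bounds in Lemma~\ref{lem:table}, a subsequence of $p^N$ converges weakly in $L^2$ to some $p_\theta\in\mathcal C$ with the same bounds. Along it the distribution functions converge uniformly, so $\tau(p^N)\to\tau(p_\theta)$ by \eqref{basic}.

For $c\in\mathcal C$ let $c^N$ be its cell average, so that $I(c^N)\le I(c)$. The function $C^N$ is the bilinear interpolant of $C$. In each variable $C$ is $1$-Lipschitz, and it is affine on the components of $U$ or $V$ respectively. Thus $\|C^N-C\|_\infty\le2/N$ and $\tau(c^N)\to\tau(c)$. Apply Lemma~\ref{lem:stable} to $c^N$ and $p^N$. Lower semicontinuity of $I$ and $D$ gives \eqref{general}.

For any $\theta'$, the minimality of $p_{\theta'}$ gives
$$G_\theta(p_{\theta'})-G_\theta(p_\theta)\le\tfrac14(\theta'-\theta)\big(\tau(p_{\theta'})-\tau(p_\theta)\big)\le\tfrac12|\theta'-\theta| .$$
By \eqref{general}, $p_\theta$ is continuous in $L^1$, and so $\tau(p_\theta)$ is continuous.

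For $\theta>0$, minimality and $I\ge0$ give $\tau(p_\theta)\ge\tau(c^N)-4I(c^N)/\theta$, where $I(c^N)<\infty$. Hence $\tau(p_\theta)\to\tau_+$ as $\theta\to\infty$. Likewise $\tau(p_\theta)\to\tau_-$ as $\theta\to-\infty$. Finally, if $\tau(c)=\tau(p_\theta)$, the left side of \eqref{general} is $I(c)-I(p_\theta)$. This proves the last assertion.
\end{proof}

\begin{corollary}[Conjecture of~\cite{ss23}]\label{cor:conj}
For every $n\ge2$ and every $t$ with $|t|\le1-1/n$, the $n\times n$ checkerboard MICK with Kendall's $\tau$ equal to $t$ is unique.
\end{corollary}

\begin{proof}
Two independent draws lie in different rows with probability $1-1/n$, so $\tau\le1-1/n$. Equality holds exactly when any two occupied cells in different rows are strictly concordant, that is, for the diagonal table. The lower endpoint is symmetric, and Theorem~\ref{thm:general} covers the interior.
\end{proof}

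When ties occur in only one variable, the minimizer is explicit. The proof uses the decomposition into strips with rescaled parameters due to Starr and Walters~\cite{sw}.

\begin{corollary}\label{cor:mixed}
If $F_1$ or $F_2$ is continuous, then the joint law corresponding to $p_\theta$ has distribution function $C_\theta(F_1(x),F_2(y))$, and \eqref{general} holds with the constant $1/2$.
\end{corollary}

\begin{proof}
Suppose $V=\emptyset$. For a copula density $f$ of finite information, let $\bar f\in\mathcal C$ be obtained by averaging in $u$ over each component $J$ of $U$. Let $f^J$ be the copula density of the conditional law given $u\in J$. The chain rule gives $I(f)=I(\bar f)+\sum_J|J|\,I(f^J)$. Separating the pairs of draws that lie in the same strip gives $\tau(f)=\tau(\bar f)+\sum_J|J|^2\tau(f^J)$. Hence
$$G_\theta(f)=G_\theta(\bar f)+\sum_J|J|\,G_{\theta|J|}(f^J).$$

By Sklar's theorem, $\bar f$ and the $f^J$ can be prescribed independently. For $c\in\mathcal C$ with $I(c)<\infty$, let $c^*$ have average $c$ and strip copulas $c_{\theta|J|}$. Its information is finite because $I(c_s)\le|s|/4$. Theorem~\ref{thm:frank}, applied on the square and on each strip, forces $(\bar c_\theta)^*=c_\theta$. Therefore
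$$G_\theta(c)-G_\theta(\bar c_\theta)=G_\theta(c^*)-G_\theta(c_\theta)\ge\tfrac12D(c^*\|c_\theta)\ge\tfrac12D(c\|\bar c_\theta).$$
So $p_\theta=\bar c_\theta$, whose distribution function agrees with $C_\theta$ for $u\notin U$.
\end{proof}

\section{Convergence of the checkerboard MICK}

Fix $\theta\ne0$ and consider the uniform $n\times n$ grid. Let $\Delta_{ij}$ be the cell masses of $C_\theta$. Let $\Pi_{ij}$ be those of the checkerboard MICK with Kendall's $\tau$ equal to $\tau_\theta$, which is well defined for large $n$ by Corollary~\ref{cor:conj}. Sukeda and Sei~\cite[Section 3]{ss24} observed numerically that $\max|\Pi_{ij}-\Delta_{ij}|$ decays with $n$. The masses themselves are of order $n^{-2}$, so the next result says that the largest relative error is of order $n^{-2}$.

\begin{theorem}\label{thm:rate}
There are constants $0<k_1\le k_2$, depending only on $\theta$, such that for all large $n$
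$$k_1n^{-4}\le\max_{i,j}|\Pi_{ij}-\Delta_{ij}|\le k_2n^{-4}.$$
\end{theorem}

\begin{proof}
By reflection we may assume $\theta>0$. Let $\beta\in[\theta/2,2\theta]$; all estimates below are uniform in $\beta$. A bar now denotes the cell average. Let $p=p_\beta$ be the minimizing density on the grid, and put $f=\bar c_\beta$ and $h=p-f$. Both $p$ and $f$ are bounded above and away from zero, uniformly in $n$.

By smoothness, $\log f=\overline{\log c_\beta}+O(n^{-2})$ and $F=C_\beta+O(n^{-2})$. Comparing \eqref{logfrank} with the stationarity of $p$ gives
\begin{equation}\label{diff}
\log(p/f)=2\beta\bar H+a(u)+b(v)+O(n^{-2})
\end{equation}
for some step functions $a,b$ with $\int_0^1b\,dv=0$. Multiplying by $h$ and integrating, we get
$$D(p\|f)+D(f\|p)=2\beta\int Hh+O(n^{-2})\|h\|_2 .$$

Since $c_\beta-f=O(n^{-1})$, the function $c_\beta+h$ is a copula density for large $n$. Lemma~\ref{lem:key} and the formula $D(g+h\|g)=\int_0^1(1-s)\int h^2/(g+sh)\,ds$ give
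$$2\beta\int Hh\le D(c_\beta+h\|c_\beta)=(1+O(n^{-1}))D(p\|f).$$
Both $D(p\|f)$ and $D(f\|p)$ are comparable to $\|h\|_2^2$. It follows that $\|h\|_2=O(n^{-2})$, and so $\|H\|_\infty=O(n^{-2})$.

Now \eqref{diff} reads $\log(p/f)=a+b+O(n^{-2})$. As $a(u)$ and $b(v)$ are orthogonal, both have $L^2$ norm $O(n^{-2})$. Write $h=w\log(p/f)$, where $w$ lies between $p$ and $f$. The condition $\int_0^1h\,dv=0$ gives $\|a\|_\infty=O(\|b\|_2+n^{-2})=O(n^{-2})$. The same argument applies to $b$. Thus
$$\|p_\beta-\bar c_\beta\|_\infty=O(n^{-2}),\qquad \tau(p_\beta)=\tau_\beta+O(n^{-2}).$$
Since $d\tau_\beta/d\beta>0$ and $\tau(p_\beta)$ is continuous, there is $\beta_n=\theta+O(n^{-2})$ with $\tau(p_{\beta_n})=\tau_\theta$. By Theorem~\ref{thm:general}, $\Pi$ has density $p_{\beta_n}=\bar c_\theta+O(n^{-2})$. Multiplying by the cell area gives the upper bound.

For the lower bound take $f=\bar c_\theta$. By \eqref{logistic} and symmetry, $C_\theta$ is concave in each variable, and its pure second derivatives are bounded away from zero on $[1/4,3/4]^2$. So its bilinear interpolant satisfies $F\le C_\theta$ and $\int(C_\theta-F)\ge kn^{-2}$ for some $k>0$. By \eqref{basic}, $\tau(\Pi)-\tau(\Delta)=\tau_\theta-\tau(f)\ge k'n^{-2}$ with $k'>0$. On the other hand,
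$$|\tau(\Pi)-\tau(\Delta)|\le2\sum|\Pi_{ij}-\Delta_{ij}|\le2n^2\max_{i,j}|\Pi_{ij}-\Delta_{ij}|,$$
which gives the lower bound.
\end{proof}

\section{Conclusion}

Although the constraint on Kendall's $\tau$ is not convex, entropy maximization under it selects a single joint law for any margins and any interior value of $\tau$. If one margin is continuous, that law is given by the Frank copula. In that case every competitor whose information is within $\varepsilon$ of the minimum lies within $2\varepsilon$ of it in Kullback--Leibler divergence, however strong the dependence.

When both margins have atoms, our stability constant $(1+3|\theta|)^{-4}$ is independent of the margins but depends on $\theta$. We do not know whether it can be replaced by $1/2$. The problem for Tsallis entropy, raised in~\cite{ss24}, is not addressed here.

\begin{thebibliography}{99}
\bibitem{bw} T. Bedford and K. J. Wilson. On the construction of minimum information bivariate copula families. \emph{Ann. Inst. Statist. Math.}, 66:703--723, 2014.
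\bibitem{csiszar} I. Csisz\'ar. $I$-divergence geometry of probability distributions and minimization problems. \emph{Ann. Probab.}, 3:146--158, 1975.
\bibitem{dg} P. Diaconis and R. L. Graham. Spearman's footrule as a measure of disarray. \emph{J. Roy. Statist. Soc. B}, 39:262--268, 1977.
\bibitem{frank} M. J. Frank. On the simultaneous associativity of $F(x,y)$ and $x+y-F(x,y)$. \emph{Aequationes Math.}, 19:194--226, 1979.
\bibitem{genest} C. Genest. Frank's family of bivariate distributions. \emph{Biometrika}, 74:549--555, 1987.
\bibitem{jaynes} E. T. Jaynes. Information theory and statistical mechanics. \emph{Phys. Rev.}, 106:620--630, 1957.
\bibitem{kkrw} R. Kenyon, D. Kr\'al', C. Radin and P. Winkler. Permutations with fixed pattern densities. \emph{Random Structures Algorithms}, 56:220--250, 2020. Numbering as in arXiv:1506.02340.
\bibitem{mb} A. M. H. Meeuwissen and T. Bedford. Minimally informative distributions with given rank correlation for use in uncertainty analysis. \emph{J. Stat. Comput. Simul.}, 57:143--174, 1997.
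\bibitem{neslehova} J. Ne\v slehov\'a. On rank correlation measures for non-continuous random variables. \emph{J. Multivariate Anal.}, 98:544--567, 2007.
\bibitem{starr} S. Starr. Thermodynamic limit for the Mallows model on $S_n$. \emph{J. Math. Phys.}, 50:095208, 2009.
\bibitem{sw} S. Starr and M. Walters. Phase uniqueness for the Mallows measure on permutations. \emph{J. Math. Phys.}, 59:063301, 2018.
\bibitem{ss23} I. Sukeda and T. Sei. On the minimum information checkerboard copulas under fixed Kendall's rank correlation. arXiv:2306.01604, version of March 2024.
\bibitem{ss24} I. Sukeda and T. Sei. Frank copula is minimum information copula under fixed Kendall's $\tau$. arXiv:2406.14814, 2024.
\end{thebibliography}

\end{document}
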